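# One menu for all disutility functions: approximate K-adaptability in distributionally robust binary programming with objective uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many second-stage policies must be pre-selected in a two-stage distributionally robust binary program if the risk attitude of the decision maker is not yet known. We assume objective uncertainty, an ambiguity set with convex moment bounds and a fixed first-stage decision, and we tolerate an error of $\varepsilon$ times the range of the fully adaptive cost. For $M$ binary recourse variables, a single menu of $M\cdot 2^{O(1/\varepsilon)}$ policies achieves this accuracy for all optimized certainty equivalents and all law-invariant convex risk measures. For the optimized certainty equivalents whose disutility functions have slopes at most $L\in[2,\infty]$, the worst-case menu size is $M\cdot 2^{\Theta(\Phi)}$ with $\Phi=\min\{M,\,1/\varepsilon,\,\sqrt{(\log_2 L)/\varepsilon}\}$, once $\Phi$ exceeds an absolute constant. For one known disutility function, $\lceil 1/\varepsilon\rceil(M+1)$ policies suffice.

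*Keywords:* Distributionally robust optimization; K-adaptability; Risk measures; Stochastic dominance

## 1. Introduction

Hanasusanto, Kuhn and Wiesemann [10] consider the two-stage problem

$$
\begin{array}{ll}
\text{minimize} & \displaystyle\sup_{\mathbb P\in\mathcal P}\ \mathbb P\text{-OCE}_U\Big[\tilde\xi^\top Cx+\min_{y\in\mathcal Y(x)}\tilde\xi^\top Qy\Big]\\
\text{subject to} & x\in\mathcal X,
\end{array}\tag{$\mathcal{DPO}$}
$$

in which $\mathcal P$ is an ambiguity set, $\mathcal Y(x)=\{y\in\mathcal Y: Tx+Wy\le h\}$ with $\mathcal Y\subseteq\{0,1\}^M$, and

$$
\mathbb P\text{-OCE}_U[\phi]=\inf_{\theta\in\mathbb R}\ \theta+\mathbb E_{\mathbb P}\big[U(\phi(\tilde\xi)-\theta)\big]
$$

is the optimized certainty equivalent (OCE) of a disutility function $U$ [2]. The $K$-adaptability approximation [3,9] replaces $\mathcal Y(x)$ with a *menu* of $K$ policies that is drawn up before $\tilde\xi$ is observed. Let $d=\min\{\dim\mathcal Y,\operatorname{rk}Q\}\le M$. Theorem 2 of [10] shows that $I(d+1)$ policies are optimal if $U$ has $I$ affine pieces.

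That menu is tailored to $U$. Contingency plans, however, may be prepared before a risk attitude has been elicited, or they may need the approval of several parties who disagree about it. Once a menu exists, all parties agree on how to use it, since each of them wants the cheapest policy in the observed scenario. They disagree only about what to put on it. We therefore ask: *can one small menu be near-optimal for every disutility function at once?*

Two obvious approaches fail. The first is to make the menu near-optimal in every scenario. For $\mathcal Y=\{0,1\}^M$, costs $\xi^\top y$ and $\xi\in[-1,1]^M$, such a menu is a covering code and has exponential size in $M$. The second is to merge the menus for a fixed finite grid of risk measures. But no finite grid approximates all OCEs, because the conditional values-at-risk at the levels $1-2^{-j}$, $j\in\mathbb N$, differ pairwise by at least $1/2$ on costs in $[0,1]$.

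The answer is nevertheless affirmative. For a fixed first-stage decision and an error of $\varepsilon$ times the range of the fully adaptive cost, $(d+1)\,2^{O(1/\varepsilon)}$ policies serve all disutility functions. This bound involves neither $I$ nor the description of the ambiguity set. The exponential dependence on $1/\varepsilon$ is necessary, and we determine the exponent up to a constant factor under every bound $L\ge2$ on the slopes of $U$. These are existence results. We make no claims about running times, and we do not optimize constants.

The bounds on $K$ that we know of concern one objective at a time. Besides [10], these include exactness results for robust problems [5,9,14] and the approximation guarantees of Kurtz [13,14]. The closest work on many objectives concerns *portfolios*, which contain a good solution for each objective in a class [6,7,8]. For ordered norms on $\mathbb R^N$, which are multiples of spectral risk measures on $N$ equiprobable scenarios, the rounding technique of Chakrabarty and Swamy [6] yields $(1+\varepsilon)$-approximate portfolios of size $\operatorname{poly}(N^{1/\varepsilon})$. Gupta, Moondra and Singh [7] show that size $N^{\Omega(1/\log\log N)}$ can be necessary. In a portfolio, each objective commits to one member, whereas a menu is used scenario by scenario. Our guarantees are also additive, so the two settings are not directly comparable.

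Section 2 defines universal menus and states the main result. Section 3 proves the upper bounds, and Section 4 constructs instances that match them.

**Notation.** We write $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for a unit vector, and $t^+=\max\{t,0\}$. The argument $\tilde\xi$ is omitted inside expectations and risk measures. Sets of distributions carry the weak topology. We use Sion's minimax theorem [15] in the following form: supremum and infimum commute for a function on a product of two convex sets, one of them compact, if it is concave and upper semicontinuous in the maximizing variable and convex and lower semicontinuous in the minimizing one.

## 2. Problem formulation

*Ambiguity set.* As in [10], we take a nonempty set

$$
\mathcal P=\big\{\mathbb P:\ \mathbb P[\tilde\xi\in\Xi]=1,\ \ \mathbb E_{\mathbb P}[g(\tilde\xi)]\le c\big\},\tag{1}
$$

where $\Xi$ is a polytope and the components of $g$ are convex and piecewise linear. Our upper bounds only use that $\Xi$ is compact and convex and that these components are continuous and convex. The set $\mathcal P$ is convex and compact.

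*Risk attitudes.* A disutility function is a convex nondecreasing function $U:\mathbb R\to\mathbb R$ that has $1$ as a subgradient at some point $t_0$. For piecewise affine $U$, the last condition just says that the OCE is finite. For costs in $[0,1]$, it ensures that the infimum over $\theta$ is attained in $[-t_0,1-t_0]$. Let $\mathcal U_L$ be the set of disutility functions whose slopes are at most $L\in[2,\infty]$. It covers the conditional value-at-risk up to the level $1-1/L$, and $\mathcal U_\infty$ contains all disutility functions.

A *law-invariant convex risk measure* is a monotone convex functional $\rho$ on the bounded random variables of a standard atomless probability space that depends only on the distribution of its argument and satisfies $\rho(Z+t)=\rho(Z)+t$. Such functionals respect the increasing convex order [1,11]: if $\mathbb E[U(Z)]\le\mathbb E[U(Z')]$ for all convex nondecreasing $U$, then $\rho(Z)\le\rho(Z')$. For OCEs, this is immediate from the definition.

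*Universal menus.* Fix $x\in\mathcal X$ with $\mathcal Y(x)\neq\emptyset$. For a nonempty menu $\mathcal S\subseteq\mathcal Y(x)$, set

$$
f_{\mathcal S}(\xi)=\xi^\top Cx+\min_{y\in\mathcal S}\xi^\top Qy,\qquad f=f_{\mathcal Y(x)},\qquad \Delta=\max_\Xi f-\min_\Xi f .
$$

We call $\mathcal S$ *$(\varepsilon,L)$-universal* if

$$
\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-OCE}_U[f_{\mathcal S}]\ \le\ \sup_{\mathbb P\in\mathcal P}\mathbb P\text{-OCE}_U[f]+\varepsilon\Delta\tag{2}
$$

holds for all $U\in\mathcal U_L$. The menu may depend on $x$ and $\mathcal P$, but not on $U$. Let $K(M,\varepsilon,L)$ be the least $K$ such that every instance with $M$ second-stage variables has, for every such $x$, an $(\varepsilon,L)$-universal menu of at most $K$ policies. Throughout, $\varepsilon\in(0,1]$.

**Theorem 1.** *There are absolute constants $c_1,c_2,\Phi_0>0$ such that*

$$
M\,2^{c_1\Phi}\ \le\ K(M,\varepsilon,L)\ \le\ M\,2^{c_2\Phi}
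$$

*whenever $L\in[2,\infty]$ and $\Phi=\min\{M,\ 1/\varepsilon,\ \sqrt{(\log_2L)/\varepsilon}\}\ge\Phi_0$.*

The proof is completed in Section 4.

## 3. Universal menus under objective uncertainty

Our building block is the robust $K$-adaptability theorem [9, Theorem 1], see also [5]. For every nonempty compact convex set $D\subseteq\Xi$, there is a menu $\mathcal S$ with

$$
|\mathcal S|\le d+1\qquad\text{and}\qquad \max_D f_{\mathcal S}=\max_D f.\tag{3}
$$

Indeed, the minimax theorem yields $\bar y\in\operatorname{conv}\mathcal Y(x)$ with $\max_{\xi\in D}\xi^\top(Cx+Q\bar y)=\max_Df$, and Carathéodory's theorem writes $Q\bar y$ as a convex combination of at most $d+1$ points $Qy$.

If $\Delta=0$, then (3) with $D=\Xi$ gives $f_{\mathcal S}=f$, and all results of this section follow. Otherwise, we shift and rescale the costs in the proofs so that $f$ has range $[0,1]$. This loses no generality, since OCEs commute with shifts and $t\mapsto U(\Delta t)/\Delta$ belongs to $\mathcal U_L$ if and only if $U$ does.

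For $n\in\mathbb N$ and $u=(u_0,\dots,u_n)\in\mathbb R^{n+1}$, define

$$
R(u)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[u_{\lfloor nf\rfloor}\big],
$$

and adopt the convention $u_{-1}=u_0$. We first treat a single step function $u$. As in [10], we dualize the moment problem. We then spend $d+1$ policies per cost level, which makes the number of affine pieces irrelevant.

**Lemma 1.** *For every nondecreasing $u$, there is a menu $\mathcal S$ of at most $n(d+1)$ policies such that $f_{\mathcal S}\le1$ on $\Xi$ and*

$$
\mathbb E_{\mathbb P}\big[u_{\lceil nf_{\mathcal S}\rceil-1}\big]\le R(u)\qquad\forall\,\mathbb P\in\mathcal P .
$$

*Both inequalities persist if policies are added to $\mathcal S$.*

**Proof.** The function $\psi=u_{\lfloor nf\rfloor}$ is bounded and upper semicontinuous on $\Xi$. The minimax theorem, applied over all distributions on $\Xi$, gives

$$
R(u)=\inf_{\beta\ge0}\ \max_{\xi\in\Xi}\ \big\{\psi(\xi)-\beta^\top(g(\xi)-c)\big\}.
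$$

Fix $\eta>0$ and choose $\beta\ge0$ for which the inner maximum $\alpha$ is at most $R(u)+\eta$. The convex function $H=\alpha+\beta^\top(g-c)$ satisfies $H\ge\psi$ on $\Xi$ and $\mathbb E_{\mathbb P}[H]\le R(u)+\eta$ for all $\mathbb P\in\mathcal P$.

For $k=1,\dots,n-1$, the set $D_k=\{\xi\in\Xi:H(\xi)<u_k\}$ is convex. On this set we have $\psi<u_k$ and hence $f<k/n$. Let $\mathcal S$ be the union of the menus (3) for $\Xi$ and for the closures of the nonempty sets $D_k$. Then $|\mathcal S|\le n(d+1)$, $f_{\mathcal S}\le1$ on $\Xi$, and $f_{\mathcal S}\le k/n$ on $D_k$.

Take $\xi\in\Xi$ and let $k=\lceil nf_{\mathcal S}(\xi)\rceil-1\le n-1$. If $k\le0$, then $u_k=u_0\le H(\xi)$. If $k\ge1$, then $f_{\mathcal S}(\xi)>k/n$, so $\xi\notin D_k$ and again $u_k\le H(\xi)$. Taking expectations proves the claim up to the error $\eta$. There are only finitely many menus, so one of them works for arbitrarily small $\eta$. Finally, adding policies can only decrease $f_{\mathcal S}$. □

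This already provides a benchmark for a known risk attitude.

**Proposition 1.** *For every single disutility function $U$, there is a menu of at most $\lceil1/\varepsilon\rceil(d+1)$ policies that satisfies (2).*

**Proof.** By the minimax theorem, there is $\theta$ with $\sup_{\mathbb P}\mathbb P\text{-OCE}_U[f]=\theta+\sup_{\mathbb P}\mathbb E_{\mathbb P}[U(f-\theta)]$. Apply Lemma 1 with $n=\lceil1/\varepsilon\rceil$ and $u_k=U(k/n-\theta)$. For all $\mathbb P\in\mathcal P$, we obtain

$$
\mathbb E_{\mathbb P}[U(f_{\mathcal S}-1/n-\theta)]\le R(u)\le\sup_{\mathbb P'\in\mathcal P}\mathbb E_{\mathbb P'}[U(f-\theta)].
$$

Using $\theta+1/n$ in the definition of $\mathbb P\text{-OCE}_U[f_{\mathcal S}]$ gives (2). □

### 3.1. Arbitrary disutility functions

We now prove a stochastic dominance statement that implies universality. Up to a shift of $\varepsilon\Delta$, every cost distribution that can arise with the menu is dominated by one that can arise with full adaptability.

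**Theorem 2.** *Let $n=\lceil2/\varepsilon\rceil$. For the ambiguity set (1) and a fixed first-stage decision, there is a menu $\mathcal S$ of at most $(d+1)\,n\,2^{18n}$ policies with the following property. For every $\mathbb P\in\mathcal P$, there is $\mathbb P'\in\mathcal P$ such that*

$$
\mathbb E_{\mathbb P}[U(f_{\mathcal S}-\varepsilon\Delta)]\le\mathbb E_{\mathbb P'}[U(f)]\quad\text{for all convex nondecreasing }U:\mathbb R\to\mathbb R.\tag{4}
$$

*In particular, $\mathcal S$ is $(\varepsilon,\infty)$-universal, and (2) holds with any law-invariant convex risk measure in place of the OCE.*

The proof uses a grid of step functions that depends on the instance. We cut a disutility function into blocks on which it at most doubles. The rounded shapes of these blocks can be enumerated. Their heights can differ by arbitrarily large factors, but after normalization they lie in a convex set determined by $\mathcal P$. The next lemma discretizes this set with a separate accuracy for each coordinate. It rounds relative to a proportionally fair point in the sense of Kelly [12].

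We call $\mathcal B\subseteq\mathbb R^m_+$ *down-closed* if $0\le a'\le a\in\mathcal B$ implies $a'\in\mathcal B$.

**Lemma 2.** *Let $\mathcal B\subseteq\mathbb R_+^m$ be nonempty, compact, convex and down-closed, and let $N_1,\dots,N_m\in\{1,2,4,\dots\}$. There is $\mathcal N\subseteq\mathcal B$ with $|\mathcal N|\le\prod_j3(N_j+1)$ such that every $a\in\mathcal B$ has some $\hat a\in\mathcal N$ with $\hat a_j\ge\exp(-2/N_j)\,a_j$ for all $j$.*

**Proof.** Let $N=\max_jN_j$. We prove the stronger estimate $\hat a_j\ge\exp(1/N-2/N_j)\,a_j$ by induction on $m$. The case $m=0$ is trivial. A coordinate that vanishes on all of $\mathcal B$ can be deleted, so we assume that there is none.

Let $J=\{j:N_j=N\}$, and let $a^\circ$ maximize $\sum_{j\in J}\log a_j$ over $\mathcal B$. Then $a^\circ_j>0$ for $j\in J$, and first-order optimality gives $\sum_{j\in J}a_j/a_j^\circ\le|J|$ for all $a\in\mathcal B$. To each $a\in\mathcal B$, assign $z\in\mathbb R^J$ through

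$$
z_j=\frac{a_j^\circ}{N}\Big(\Big\lfloor\frac{Na_j}{a_j^\circ}\Big\rfloor+1\Big),\qquad\text{so that}\qquad a_j\le z_j\le a_j+\frac{a^\circ_j}{N}.
$$

The floors are nonnegative integers with sum at most $N|J|$. Hence at most $\binom{(N+1)|J|}{|J|}\le(3(N+1))^{|J|}$ vectors $z$ occur.

We have $(z,a_{J^c})\le a+a^\circ/N\in(1+1/N)\mathcal B$. Thus $a_{J^c}$ belongs to

$$
\mathcal B_z=\{a'\ge0:\ (z,a')\in(1+1/N)\mathcal B\},
$$

which is compact, convex and down-closed. Let $\mathcal N_z\subseteq\mathcal B_z$ be given by the induction hypothesis, and let $\mathcal N$ consist of the points $(z,a')/(1+1/N)$ with $a'\in\mathcal N_z$. This is a subset of $\mathcal B$ of the required size.

Given $a$, choose its vector $z$ and a point $a'\in\mathcal N_z$ that approximates $a_{J^c}$. For $j\in J$, the resulting point satisfies $\hat a_j\ge\exp(-1/N)\,a_j$, as required. All remaining $N_j$ are at most $N/2$, so for $j\notin J$ the induction hypothesis yields

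$$
\hat a_j\ge\exp(-1/N)\exp(2/N-2/N_j)\,a_j=\exp(1/N-2/N_j)\,a_j .\qquad\square
$$

**Proof of Theorem 2.** Fix $\eta>0$ and put $R_\eta(u)=R(u)+\eta\sum_ku_k$. On $\mathbb R^{n+1}_+$, this function is continuous, monotone, convex and positively homogeneous, and it is positive outside the origin. Let $\mathcal C$ be the set of convex nondecreasing sequences $u$ with $u_0=0$ and $R_\eta(u)=1$.

*Step 1: a grid of step functions.* We construct a set $\mathcal V$ of at most $2^{18n}$ nondecreasing sequences $v$, each with $v_0=0$ and $R(v)\le1$, such that

$$
\forall u\in\mathcal C\ \ \exists v\in\mathcal V:\qquad v_k\ge u_{k-1}\quad\text{for }k=1,\dots,n.\tag{5}
$$

Given $u\in\mathcal C$, let $k_0$ be the last index at which $u$ vanishes, and set $k_1=k_0+1$. For $b\ge1$, let $k_{b+1}$ be the first index $k$ with $u_k>2u_{k_b}$. When there is none, set $B=b$ and $k_{B+1}=n+1$. For $b=1,\dots,B$, *block* $b$ consists of the indices $k_b,\dots,k_{b+1}-1$. The numbers $\ell_b=k_{b+1}-k_{b-1}$ satisfy

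$$
\ell_b\ge2,\qquad\sum_{b=1}^B\ell_b=k_{B+1}+k_B-k_1-k_0\le2n .
$$

If $k$ lies in block $b$, then $u_{k_{b-1}}\le u_k/2$, and the convexity of $u$ implies

$$
u_k-u_{k-1}\ \ge\ \frac{u_k-u_{k_{b-1}}}{k-k_{b-1}}\ \ge\ \frac{u_k}{2\ell_b}.\tag{6}
$$

A shift by one index thus absorbs a relative error of $1/(2\ell_b)$ on block $b$.

Let $\varphi^b\in\mathbb R^{n+1}_+$ vanish outside block $b$. On the block, obtain $\varphi^b_k$ by rounding $u_k/u_{k_b}\in[1,2]$ down to a multiple of $1/(4\ell_b)$. Then

$$
\Big(1-\frac1{4\ell_b}\Big)u_k\ \le\ u_{k_b}\varphi^b_k\ \le\ u_k\qquad\text{for }k\text{ in block }b.\tag{7}
$$

We call $(\varphi^1,\dots,\varphi^B)$ the *shape* of $u$, and we count shapes as rounded monotone sequences, in the spirit of [6]. There are at most $2^n$ choices of $\{k_1,\dots,k_B\}$. On a block with $n_b$ indices, $\varphi^b$ is nondecreasing with $4\ell_b+1$ possible values, which leaves at most $2^{n_b+4\ell_b}$ choices. Hence there are at most $2^n\cdot2^{n+8n}=2^{10n}$ shapes.

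For each shape, apply Lemma 2 to

$$
\mathcal B=\Big\{a\in\mathbb R^B_+:\ R_\eta\Big(\sum_ba_b\varphi^b\Big)\le1\Big\},
$$

where $N_b$ is the power of two with $8\ell_b\le N_b<16\ell_b$. Since $3(N_b+1)\le48\ell_b\le2^{4\ell_b}$, we obtain $|\mathcal N|\le2^{8n}$. For each $\hat a\in\mathcal N$, form $v'=\sum_b\hat a_b\varphi^b$ and include the sequence $v_k=\min_{j\ge k}v'_j$ in $\mathcal V$. This sequence is nondecreasing, with $v_0=0$ and $R(v)\le R_\eta(v')\le1$. In total, $|\mathcal V|\le2^{18n}$.

To verify (5), take $u\in\mathcal C$. By (7), the vector $(u_{k_b})_b$ lies in the set $\mathcal B$ for the shape of $u$. Some $\hat a\in\mathcal N$ therefore satisfies $\hat a_b\ge(1-1/(4\ell_b))u_{k_b}$ for all $b$. For $k$ in block $b$, inequalities (7) and (6) give

$$
v_k'\ge\Big(1-\frac1{4\ell_b}\Big)^2u_k\ge\Big(1-\frac1{2\ell_b}\Big)u_k\ge u_{k-1}.
$$

For $1\le k\le k_0$, we have $v'_k=0=u_{k-1}$. Since $u$ is nondecreasing, $v$ satisfies (5).

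*Step 2: the menu.* Let $\mathcal S$ be the union of the menus of Lemma 1 over all $v\in\mathcal V$. It has the stated size. Let $U$ be convex and nondecreasing, and put $u_k=U(k/n)-U(0)$. If $u\ne0$, choose $v$ as in (5) for $u/R_\eta(u)$. If $u=0$, choose any $v\in\mathcal V$.

For $\xi\in\Xi$ and $k=\lceil nf_{\mathcal S}(\xi)\rceil-1$, we have $f_{\mathcal S}(\xi)-\varepsilon\le(k-1)/n$. It follows that

$$
U(f_{\mathcal S}(\xi)-\varepsilon)-U(0)\le R_\eta(u)\,v_k ,
$$

because the left-hand side is at most $u_{k-1}$ if $k\ge1$ and is nonpositive otherwise. By Lemma 1, every $\mathbb P\in\mathcal P$ satisfies

$$
\mathbb E_{\mathbb P}[U(f_{\mathcal S}-\varepsilon)]\le U(0)+R_\eta(u)\le\max_{\mathbb P'\in\mathcal P}\mathbb E_{\mathbb P'}[U(f)]+\eta\sum_ku_k .\tag{8}
$$

The menu depends on $\eta$ but not on $U$. Some menu occurs for arbitrarily small $\eta$, and it satisfies (8) with $\eta=0$ for all $U$. We use this menu from now on.

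*Step 3: one distribution for all $U$.* Fix $\mathbb P\in\mathcal P$. For $\mathbb P'\in\mathcal P$ and a distribution $\mu$ on $[-\varepsilon,1]$, let

$$
\Gamma(\mathbb P',\mu)=\int\Big(\mathbb E_{\mathbb P'}[(f-\theta)^+]-\mathbb E_{\mathbb P}[(f_{\mathcal S}-\varepsilon-\theta)^+]\Big)\,\mathrm d\mu(\theta).
$$

This function is affine and continuous in each argument. Step 2 with $U(t)=\int(t-\theta)^+\,\mathrm d\mu(\theta)$ shows that $\max_{\mathbb P'}\Gamma(\mathbb P',\mu)\ge0$ for every $\mu$. By the minimax theorem, one $\mathbb P'$ satisfies $\Gamma(\mathbb P',\mu)\ge0$ for all $\mu$.

Both $f$ and $f_{\mathcal S}-\varepsilon$ take values in $[-\varepsilon,1]$. On this interval, every convex nondecreasing $U$ is, up to a constant, a uniform limit of nonnegative combinations of the functions $(t-\theta)^+$ with $\theta\in[-\varepsilon,1]$. This proves (4). The remaining claims follow because the risk measures in question respect the increasing convex order and commute with shifts. □

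### 3.2. Disutility functions with bounded slopes

A bound on the slopes reduces the exponent. We use the following theorem of Bronshtein [4]. There is an absolute constant $C_0$ such that, for every $\delta>0$, the concave functions on $[0,1]$ whose sup-norm and Lipschitz constant are at most $1$ can be covered by $\exp(C_0\delta^{-1/2})$ sup-norm balls of radius $\delta$.

**Theorem 3.** *For the ambiguity set (1), a fixed first-stage decision and $L\in[2,\infty)$, there is an $(\varepsilon,L)$-universal menu of at most $(d+1)\,2^{O(\sqrt{(\log_2L)/\varepsilon})}$ policies, where the implied constant is absolute.*

**Proof.** In view of Theorem 2, we may assume that $\log_2L\le1/\varepsilon$. Set $n=\lceil7/\varepsilon\rceil$ and $\Lambda=\lceil\log_2L\rceil\le n$. Let $\mathcal G$ be the set of concave nondecreasing $L$-Lipschitz functions $G$ on $[0,1]$ with $G(0)=0$ and $G(1)=1$. For a cost $\phi$ with values in $[0,1]$ and quantile function $q$ under $\mathbb P$, the associated spectral risk measure is

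$$
\rho_G^{\mathbb P}[\phi]=\int_0^1G(\mathbb P[\phi>t])\,\mathrm dt=\int_0^1G'(1-\tau)\,q(\tau)\,\mathrm d\tau .
$$

*Step 1: a menu for one $G$.* Extend $G$ to a concave nondecreasing function on $\mathbb R$, and let $\Psi(p)=\frac1n\sum_{k=1}^nG(p_k)$. Let $p^\star$ maximize $\Psi$ over the closure of the convex set of vectors $(\mathbb P[f\ge k/n])_{k=1}^n$, $\mathbb P\in\mathcal P$. Comparing the sum with the integral gives $\Psi(p^\star)\le\sup_{\mathbb P}\rho^{\mathbb P}_G[f]$.

By optimality, $\Psi$ has a supergradient $w\ge0$ at $p^\star$ such that $p^\star$ maximizes $w^\top p$ over the same set. Apply Lemma 1 to $u_k=w_1+\dots+w_k$, for which $R(u)=w^\top p^\star$. For the resulting menu $\mathcal S$ and any $\mathbb P\in\mathcal P$, the vector $p_k=\mathbb P[f_{\mathcal S}>k/n]$ satisfies $w^\top p\le w^\top p^\star$, and hence $\Psi(p)\le\Psi(p^\star)$. Since $\rho_G^{\mathbb P}[f_{\mathcal S}]\le1/n+\Psi(p)$, we obtain

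$$
\sup_{\mathbb P\in\mathcal P}\rho_G^{\mathbb P}[f_{\mathcal S}]\le\sup_{\mathbb P\in\mathcal P}\rho_G^{\mathbb P}[f]+\frac1n.\tag{9}
$$

*Step 2: a grid in $\mathcal G$.* Let $\pi_{-1}=0$ and $\pi_j=2^{j-\Lambda}$ for $j=0,\dots,\Lambda$. The integers $\nu_j=\lfloor nG(\pi_j)\rfloor$ form a nondecreasing sequence from $0$ to $n$. There are at most $\binom{n+\Lambda}{\Lambda}=2^{O(\sqrt{n\Lambda})}$ such sequences.

Fix one of them. Consider $G-G(\pi_{j-1})$ on $[\pi_{j-1},\pi_j]$, with this interval rescaled to $[0,1]$. Its Lipschitz constant and its sup-norm are at most $A_j$, where

$$
A_0=1,\qquad A_j=2(\nu_{j-1}-\nu_{j-2}+1)/n\quad\text{for }j\ge1 .
$$

For $j=0$, this follows from $L\pi_0\le1$. For $j\ge1$, it follows from concavity, since each interval is at most twice as long as its predecessor. Note that $\sum_jA_j\le5$.

By Bronshtein's theorem, the $j$-th piece lies in one of $\exp(C_0\sqrt{nA_j})$ balls of radius $1/n$. By the Cauchy–Schwarz inequality, there are at most $\exp(C_0\sqrt{5n(\Lambda+1)})$ combinations of balls. Two functions with the same integers $\nu_j$ and the same balls differ by at most $3/n$. Thus $\mathcal G$ contains a $3/n$-net of size $2^{O(\sqrt{n\Lambda})}$.

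Let $\mathcal S$ be the union of the menus of Step 1 over this net. It has the stated size, because $n=2^{O(\sqrt n)}$. For every $G\in\mathcal G$, it satisfies (9) with $7/n\le\varepsilon$ in place of $1/n$.

*Step 3: passage to OCEs.* Fix $U\in\mathcal U_L$ and $\mathbb P\in\mathcal P$. Let $q$ be the quantile function of $f_{\mathcal S}$ under $\mathbb P$, and let $\theta$ attain $\mathbb P\text{-OCE}_U[f_{\mathcal S}]$. The optimality of $\theta$ gives

$$
\int_0^1U'_-(q(\tau)-\theta)\,\mathrm d\tau\le1\le\int_0^1U'_+(q(\tau)-\theta)\,\mathrm d\tau .
$$

A convex combination of the two integrands is therefore a nondecreasing function $\sigma$ with $\int_0^1\sigma=1$ and $\sigma(\tau)\in\partial U(q(\tau)-\theta)\subseteq[0,L]$. The function $G(p)=\int_{1-p}^1\sigma$ belongs to $\mathcal G$.

Let $q'$ be the quantile function of $f$ under some $\mathbb P'\in\mathcal P$. For every $\theta'$, the subgradient inequality yields

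$$
\theta'+\int_0^1U(q'-\theta')\ \ge\ \theta+\int_0^1U(q-\theta)+\int_0^1\sigma\,(q'-q).
$$

Hence $\mathbb P'\text{-OCE}_U[f]\ge\mathbb P\text{-OCE}_U[f_{\mathcal S}]+\rho_G^{\mathbb P'}[f]-\rho_G^{\mathbb P}[f_{\mathcal S}]$. Taking the supremum over $\mathbb P'$ and using Step 2 proves (2). □

## 4. A matching lower bound

We construct an instance in which each binary vector $s$ is the right hedge for a disutility function whose kinks are located on the support of $s$. A universal menu must then come close to every $s$. A second group of variables forces it to do so many times over, which produces the factor $M$.

**Theorem 4.** *Let $r,m\ge1$ be integers, $L\in[2,\infty]$ and $\gamma=\min\{1,(\log_2L)/r\}$. There are an instance with $M=r+m$, a single first-stage decision and $\Delta>0$, as well as functions $U_s\in\mathcal U_L$, $s\in\{0,1\}^r$, with the following properties.*

*(i) The ambiguity set is given by $O(M)$ linear constraints on the support and the mean of $\tilde\xi$, and each $U_s$ has at most $r+1$ affine pieces.*

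*(ii) For every menu $\mathcal S$ with $|\mathcal S|\le\frac m2\exp(r/8)$, there is $s$ such that*

$$
\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-OCE}_{U_s}[f_{\mathcal S}]\ \ge\ \sup_{\mathbb P\in\mathcal P}\mathbb P\text{-OCE}_{U_s}[f]+\frac{\gamma\Delta}{2880\,r}.
$$

**Proof.** *Step 1: the instance.* Write $\xi=(a,b,z)$ with $a=(a_0,\dots,a_{r+2})$, $b\in\mathbb R^r$ and $z\in\mathbb R^m$, and let

$$
\Xi=\big\{(a,b,z):\ a\ge0,\ \ \mathbf e^\top a=1,\ \ |b_j|\le a_0\ \forall j,\ \ z\ge0,\ \ \mathbf e^\top z\le ma_0\big\}.
$$

The policies are the vectors $y=(v,\mathbf e_i)$ with $v\in\{0,1\}^r$ and $i\in\{1,\dots,m\}$. With $\lambda=\gamma/(30r)$ and $\kappa=r/8$, the cost of such a policy is

$$
\sum_{k=1}^{r+2}ka_k+\lambda(\kappa z_i-b^\top v).
$$

This has the form $\xi^\top Cx+\xi^\top Qy$ with $\mathcal X=\{1\}$. Let $p_1,\dots,p_{r+2}$ be proportional to $2^{-\gamma k}$ and sum to $1/2$. The ambiguity set consists of all distributions on $\Xi$ whose mean $(\bar a,\bar b,\bar z)$ satisfies

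$$
\bar a_k=p_k+\tfrac15\big(p_k\bar b_k-2p_{k-1}\bar b_{k-1}+p_{k-2}\bar b_{k-2}\big),\qquad k=1,\dots,r+2,\tag{10}
$$

where terms $p_j\bar b_j$ with $j\notin\{1,\dots,r\}$ are omitted. Summing (10) shows that $\bar a_0=1/2$.

For $s\in\{0,1\}^r$ and $z\ge0$ with $\mathbf e^\top z\le m$, define a distribution $\mathbb P_{s,z}$ as follows. It places mass $1/2$ on $(\mathbf e_0,2s-\mathbf e,z)$. For $k\ge1$, it places on $(\mathbf e_k,0,0)$ the mass $\bar a_k$ given by (10) with $\bar b=s-\mathbf e/2$. Since $p_{k-1}\le2p_k$, this mass differs from $p_k$ by at most $\frac15(\frac12+2+2)p_k$, so it lies in $[0,2p_k]$. Thus $\mathbb P_{s,z}\in\mathcal P$.

Taking $v=s$ and an index $i$ with $z_i\le a_0$ shows that

$$
f(\xi)\le F_s(\xi):=\sum_{k=1}^{r+2}ka_k+\lambda(\kappa a_0-b^\top s)\qquad\forall\xi\in\Xi .
$$

The value $F_s(\xi)$ is the average, with weights $a_0,\dots,a_{r+2}$, of the number $\lambda(\kappa-b^\top s/a_0)<1$ and the numbers $1,\dots,r+2$. The first number is absent if $a_0=0$. Hence $f\le r+2$. As $f\ge-\lambda r\ge-1$ and $f(\mathbf e_k,0,0)=k$, we have $0<\Delta\le r+3\le4r$.

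*Step 2: the disutility functions.* Let

$$
U_s(t)=\sigma_s\Big[t+\sum_{j=1}^rs_j\frac{5\lambda}{p_j}(t-j-1)^+\Big].
$$

We choose $\sigma_s>0$ so that the right derivative $U_s'(F_s)$ has mean $1$ under $\mathbb P_{s,z}$. This choice does not depend on $z$. From $2^\gamma-1\ge2\gamma/3$ we obtain, for $j\le r$,

$$
\mathbb P_{s,z}[F_s\ge j+1]\le\frac{2p_j}{2^\gamma-1}\le\frac{3p_j}\gamma,\qquad p_j\ge\frac{(2^\gamma-1)2^{-\gamma r}}2\ge\frac{\gamma\,2^{-\gamma r}}3 .
$$

The first estimate gives $1\le1/\sigma_s\le1+15\lambda r/\gamma=3/2$. The second shows that all slopes of $U_s$ are at most $1+2^{\gamma r}/2\le L$. Since an average of the slopes equals $1$, the number $1$ is a subgradient at some point. Thus $U_s\in\mathcal U_L$, and (i) holds.

*Step 3: the fully adaptive value.* We have $U_s(t)=\sigma_st$ for $t\le2$. Applying Jensen's inequality to the average from Step 1 gives

$$
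U_s(f(\xi))\le U_s(F_s(\xi))\le H_s(\xi):=\sum_{k=1}^{r+2}a_kU_s(k)+\sigma_s\lambda(\kappa a_0-b^\top s).
$$

The second inequality is an equality at every atom of $\mathbb P_{s,z}$. Moreover,

$$
U_s(j)-2U_s(j+1)+U_s(j+2)=5\lambda\sigma_ss_j/p_j,\qquad j=1,\dots,r .
$$

When we substitute (10) into $\mathbb E_{\mathbb P}[H_s]$, all terms involving $\bar b$ therefore cancel, and

$$
\mathbb E_{\mathbb P}[H_s]=V_s:=\sum_{k=1}^{r+2}p_kU_s(k)+\frac{\sigma_s\lambda\kappa}2\qquad\forall\,\mathbb P\in\mathcal P .
$$

Choosing $\theta=0$ in the OCE, we conclude that

$$
\sup_{\mathbb P\in\mathcal P}\mathbb P\text{-OCE}_{U_s}[f]\ \le\ V_s=\mathbb E_{\mathbb P_{s,z}}[U_s(F_s)].\tag{11}
$$

*Step 4: small menus.* Let $|\mathcal S|\le\frac m2\exp(r/8)$. Call a policy $(v,\mathbf e_i)$ *close* to $s$ if $\|v-s\|_1<r/4$. By Hoeffding's inequality, a fixed policy is close to a uniformly random $s$ with probability at most $\exp(-r/8)$. Hence there is an $s$ to which at most $m/2$ policies of $\mathcal S$ are close. Set $z_i=2$ for the indices $i$ used by these policies and $z_i=0$ otherwise. Then $\mathbf e^\top z\le m$.

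Every $(v,\mathbf e_i)\in\mathcal S$ satisfies $z_i=2$ or $\|v-s\|_1\ge2\kappa$. Its cost at the atom $(\mathbf e_0,2s-\mathbf e,z)$ is therefore

$$
\lambda\big(\kappa z_i+\|v-s\|_1-\mathbf e^\top s\big)\ \ge\ \lambda(2\kappa-\mathbf e^\top s)=F_s+\lambda\kappa .
$$

At this atom, $U_s'(F_s)=\sigma_s\ge2/3$. At all other atoms of $\mathbb P=\mathbb P_{s,z}$, we have $f_{\mathcal S}=F_s$. For every $\theta$, the subgradient inequality, the normalization $\mathbb E_{\mathbb P}[U_s'(F_s)]=1$ and (11) give

$$
\theta+\mathbb E_{\mathbb P}[U_s(f_{\mathcal S}-\theta)]\ \ge\ V_s+\mathbb E_{\mathbb P}\big[U_s'(F_s)(f_{\mathcal S}-F_s)\big]\ \ge\ V_s+\frac{\sigma_s\lambda\kappa}2\ \ge\ V_s+\frac\gamma{720}.\tag{12}
$$

Together with (11) and $\Delta\le4r$, this proves (ii). □

We can now combine the bounds.

**Proof of Theorem 1.** The upper bound follows from Theorems 2 and 3, the inequality $d+1\le2M$, and the trivial bound $|\mathcal Y|\le2^M$.

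For the lower bound, let $\Phi\ge3000$ and apply Theorem 4 with $r=\lfloor\Phi/3000\rfloor$ and $m=M-r\ge M/2$. The definition of $\Phi$ gives $\varepsilon\le1/(3000r)$ and $\varepsilon\le(\log_2L)/(3000r)^2$. Hence $\varepsilon<\gamma/(2880r)$, and $K(M,\varepsilon,L)>\frac M4\exp(r/8)$. This is at least $M2^{c_1\Phi}$ for all $\Phi\ge\Phi_0$ if $c_1$ is small enough and $\Phi_0$ is large enough. □

We close with a consequence for a decision maker whose risk measure is known but is not an OCE.

**Corollary 1.** *Replace the OCE in (2) with a single law-invariant convex risk measure, and allow the menu to depend on it. Once $\min\{M,1/\varepsilon\}\ge\Phi_0$, the number of policies required in the worst case over all instances and all such risk measures is $M\cdot2^{\Theta(\min\{M,1/\varepsilon\})}$.*

**Proof.** The upper bound follows from Theorem 2 and $|\mathcal Y|\le2^M$. For the lower bound, take the instance from the proof of Theorem 1 with $L=\infty$, together with the law-invariant convex risk measure $\rho=\max_s(\text{OCE}_{U_s}-V_s)$. By (11), the worst-case risk of $f$ is at most $0$. By (12), the worst-case risk of $f_{\mathcal S}$ is at least $1/720>\varepsilon\Delta$ whenever $|\mathcal S|\le\frac m2\exp(r/8)$. □

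Proposition 1 shows that a known OCE never requires more than $\lceil1/\varepsilon\rceil(M+1)$ policies. In the worst case, one general convex risk measure thus has the same exponential cost, up to the constant in the exponent, as not knowing the disutility function at all.
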